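# A Short Proof of the Universality Theorem for Set Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bueno and Hylton determined which functions on point clouds of unbounded size can be uniformly approximated by PointNet and by normalized-DeepSets. They are the functions that are uniformly continuous for the Hausdorff metric and the Wasserstein metric, respectively. We give a short elementary proof of this theorem, with the same hypotheses and the same architectures. The proof uses one explicit partition of unity twice: before pooling to determine the input approximately, and after pooling to blend finitely many values of the target. It needs no Stone–Weierstrass argument, no compactness of spaces of sets or measures, no duality, and no extension of the target. The only approximation result we quote is the classical one for networks on $\mathbb R^n$, which the original proof also uses.

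## 1 Introduction

*PointNet* [10] and *Deep Sets* [14] evaluate one network $\varphi$ at every point of a cloud $A$, pool the results, and read out an answer with a second network $\rho$. Pooling by maximum and by average gives PointNet and normalized-DeepSets:

$$\psi_{\max}(A)=\rho\Big(\max_{a\in A}\varphi(a)\Big),\qquad \psi_{\rm ave}(A)=\rho\Big(\frac1{|A|}\sum_{a\in A}\varphi(a)\Big).$$

The main theorem of Bueno and Hylton [1, Theorem 3.4] is a universal approximation theorem (UAT) that identifies the uniform closures of both families when $|A|$ is unrestricted. We reprove it, with the following features.

**One Inequality for Both Poolings:** Pooling a partition of unity determines the input up to a small error. The same features and the same inequality work for max-pooling with the Hausdorff metric and for average-pooling with the Wasserstein metric (Lemma 3.2).

**No Reconstruction of the Input:** We never recover a set or measure from the pooled vector $\Phi(A)$. We choose finitely many actual inputs $A_j$ and a second partition of unity $w_j$, and approximate the target by

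$$F(A)\approx\sum_j F(A_j)\,w_j(\Phi(A)).$$

The space of clouds therefore never has to be completed or enlarged.

**Full Strength:** We prove both inclusions, for every compact domain in $\mathbb R^N$ and all continuous non-polynomial activations, with one hidden layer in each of $\varphi$ and $\rho$. A single statement (Theorem 3.3) covers:

- finite clouds of unrestricted size;
- clouds of one fixed size;
- arbitrary families of compact sets or of probability measures.

**Related work.** The proof in [1] extends the networks to compact spaces of sets and measures. It then applies a consequence of Stone–Weierstrass that goes back to Stinchcombe [12]. Pevný and Kovařík [8] had treated average-pooling in a similar way. The recent any-dimensional framework of Yao, Levin and Díaz [13] also rests on compactness and Stone–Weierstrass.

The closest constructive arguments discretize the input and then decode it. Qi et al. [10] use soft occupancy features for max-pooling. De Bie, Peyré and Cuturi [3] average a partition of unity and rebuild a measure on a grid. Chen and Wang [2] develop such sketches for the Wasserstein and Hausdorff distances. Our first partition comes from this line of work, and the transport estimate in Lemma 3.2 is essentially the discretization estimate of [3]. Recent quantitative constructions for clouds of fixed or bounded size appear in [11, 4].

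The second use of a partition of unity is also a classical device. It is in the spirit of the approximation criteria of Nöbeling and Bauer [7], and Krylov and Penkin [5] use it for functionals on compact subsets of Hilbert space. Our contribution is the observation that these two steps together prove the whole characterization, so that neither the compactification nor the decoder is needed.

## 2 Preliminaries

Theorems are proved in the body, apart from the classical UAT. The three lemmas are proved in Appendices A–C. No result of [1] is used.

Throughout, $\Omega\subseteq\mathbb R^N$ is nonempty and compact with diameter $\Delta$. We write $\|\cdot\|$ for the Euclidean norm and $\|f\|_Y=\sup_Y|f|$.

### 2.1 Metrics and Pooling for Point Clouds

Let $\mathcal K(\Omega)$ be the set of nonempty compact subsets of $\Omega$. The **Hausdorff metric** $d_H(A,B)$ is the least $t$ such that every point of either set lies within distance $t$ of the other set.

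Let $\mathcal P(\Omega)$ be the set of Borel probability measures on $\Omega$. The **Wasserstein metric** $d_W(\mu,\nu)$ is the infimum of $\int\|x-y\|\,d\pi(x,y)$ over all couplings $\pi$ of $\mu$ and $\nu$.

For continuous $f:\Omega\to\mathbb R$, put

$$\operatorname{Max}_f(A)=\max_{a\in A}f(a),\qquad \operatorname{Ave}_f(\mu)=\int f\,d\mu .$$

An **input space** $(X,d,\operatorname{Pool})$ is one of the following:

- a nonempty subset $X\subseteq\mathcal K(\Omega)$, with $d=d_H$ and $\operatorname{Pool}=\operatorname{Max}$;
- a nonempty subset $X\subseteq\mathcal P(\Omega)$, with $d=d_W$ and $\operatorname{Pool}=\operatorname{Ave}$.

In both cases the definitions give

$$\|\operatorname{Pool}_f-\operatorname{Pool}_g\|_X\le\|f-g\|_\Omega. \tag{1}$$

Taking $g=0$ shows that $\operatorname{Pool}_f$ is bounded.

Let $\mathcal F(\Omega)$ be the set of nonempty finite subsets of $\Omega$. As a subset of $\mathcal K(\Omega)$ it is an input space $\mathcal F_H(\Omega)$. Identifying $A$ with $\frac1{|A|}\sum_{a\in A}\delta_a$ makes it an input space $\mathcal F_W(\Omega)$. On these two spaces $\operatorname{Pool}$ is ordinary max-pooling and average-pooling. A superscript $k$ restricts to clouds with exactly $k$ points.

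### 2.2 Partitions of Unity

Let $Y\subseteq\mathbb R^n$ be nonempty and bounded, and let $r>0$. An **$r$-partition** of $Y$ consists of centers $y_1,\dots,y_m\in Y$ and continuous functions $w_i:\mathbb R^n\to[0,\infty)$ such that

$$\sum_i w_i=1\ \text{ on }Y,\qquad w_i(y)>0\implies\|y-y_i\|<r .$$

One always exists. Since $Y$ is bounded, we can choose finitely many centers in $Y$ so that every point of $Y$ is within $r/2$ of one of them. Set

$$t_i(y)=\max\Big\{0,\;2-\frac{2\|y-y_i\|}{r}\Big\},\qquad w_i=\frac{t_i}{\max\{1,\sum_j t_j\}} .$$

At each point of $Y$ some $t_i$ is at least $1$, so the $w_i$ sum to $1$ there.

### 2.3 Families of Neural Networks

Fix continuous non-polynomial functions $\sigma,\tau:\mathbb R\to\mathbb R$. Let $\mathcal N^\sigma$ denote the finite sums $x\mapsto\sum_i c_i\,\sigma(v_i\cdot x+b_i)$, with the dimension determined by context, and likewise $\mathcal N^\tau$.

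**Classical UAT** ([6]; see also [9, Theorem 3.1]). *Let $\sigma$ be continuous and not a polynomial. For every continuous $h:\mathbb R^n\to\mathbb R$, bounded $Y\subseteq\mathbb R^n$ and $\epsilon>0$, there is $g\in\mathcal N^\sigma$ with $\|h-g\|_Y\le\epsilon$.*

The set pooling networks of [1] are

$$\mathcal N^{\sigma|\tau}_{\rm Pool}=\operatorname{span}\big(\tau\circ\operatorname{span}\{\operatorname{Pool}_g: g\in\mathcal N^\sigma\}\big).$$

These are exactly the functions

$$\rho\circ\Phi,\qquad \Phi=(\operatorname{Pool}_{g_1},\dots,\operatorname{Pool}_{g_m}),\quad g_i\in\mathcal N^\sigma,\quad\rho\in\mathcal N^\tau. \tag{2}$$

The only point to check is that the inner span supplies the biases of $\rho$. It does, because $\sigma\not\equiv0$ puts every constant in $\mathcal N^\sigma$, and pooling a constant returns that constant.

**Lemma 2.1** (Continuity). *On any input space, every member of $\mathcal N^{\sigma|\tau}_{\rm Pool}$ is bounded and uniformly continuous.*

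## 3 Universality Results

### 3.1 A UAT for Bounded Features

The first lemma builds the outer network. It requires no topology on the domain.

**Lemma 3.1** (Readout). *Let $X$ be a nonempty set, let $F:X\to\mathbb R$, and let $\Phi:X\to\mathbb R^m$ be bounded. Suppose $\epsilon,\eta>0$ satisfy*

$$\|\Phi(A)-\Phi(B)\|<\eta\implies|F(A)-F(B)|\le\epsilon\qquad(A,B\in X).$$

*Then $\|F-\rho\circ\Phi\|_X\le2\epsilon$ for some $\rho\in\mathcal N^\tau$.*

### 3.2 Point Cloud UAT

The second lemma supplies the features.

**Lemma 3.2** (Quantitative Separation). *Let $f_1,\dots,f_m$ be an $r$-partition of $\Omega$. Any two elements $A,B$ of an input space satisfy*

$$d(A,B)\le 2r+m\Delta\,\max_i\big|\operatorname{Pool}_{f_i}(A)-\operatorname{Pool}_{f_i}(B)\big| .$$

**Theorem 3.3.** *Let $(X,d,\operatorname{Pool})$ be an input space. A function $F:X\to\mathbb R$ is a uniform limit of members of $\mathcal N^{\sigma|\tau}_{\rm Pool}$ if and only if it is uniformly continuous. Every such $F$ is bounded.*

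*Proof.* Uniform limits preserve boundedness and uniform continuity. By Lemma 2.1, every uniform limit of networks therefore has both properties.

Conversely, let $F$ be uniformly continuous and let $\epsilon>0$. Choose $r>0$ so that

$$d(A,B)\le3r\implies|F(A)-F(B)|\le\epsilon.$$

Take an $r$-partition $f_1,\dots,f_m$ of $\Omega$, and then $\eta>0$ with $3m\Delta\eta\le r$. The classical UAT gives $g_i\in\mathcal N^\sigma$ with $\|f_i-g_i\|_\Omega\le\eta$. Let $\Phi=(\operatorname{Pool}_{g_1},\dots,\operatorname{Pool}_{g_m})$, which is bounded.

Suppose $\|\Phi(A)-\Phi(B)\|<\eta$. By (1), $|\operatorname{Pool}_{f_i}(A)-\operatorname{Pool}_{f_i}(B)|\le3\eta$ for every $i$. Lemma 3.2 then gives $d(A,B)\le 2r+3m\Delta\eta\le3r$, so $|F(A)-F(B)|\le\epsilon$.

Lemma 3.1 now yields $\rho\in\mathcal N^\tau$ with $\|F-\rho\circ\Phi\|_X\le2\epsilon$. By (2), $\rho\circ\Phi\in\mathcal N^{\sigma|\tau}_{\rm Pool}$. $\square$

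The main theorem of [1] and its fixed-size version are special cases. We give them the numbers they have in [1]. Here $\mathcal B(X)$ and $\mathcal U(X)$ denote the bounded and the uniformly continuous real functions on $X$.

**Theorem 3.4** (Point-Cloud-UAT of Bueno and Hylton). *Let $\Omega\subseteq\mathbb R^N$ be compact, and let $\sigma,\tau$ be continuous and non-polynomial. In $\mathcal B(\mathcal F(\Omega))$, the PointNets $\mathcal N^{\sigma|\tau}_{\rm Max}$ have uniform closure $\mathcal U(\mathcal F_H(\Omega))$, and the normalized-DeepSets $\mathcal N^{\sigma|\tau}_{\rm Ave}$ have uniform closure $\mathcal U(\mathcal F_W(\Omega))$.*

*Proof.* Take $X=\mathcal F_H(\Omega)$ and $X=\mathcal F_W(\Omega)$ in Theorem 3.3. $\square$

**Corollary 3.5.** *On clouds of exactly $k$ points, the two closures are $\mathcal U(\mathcal F^k_H(\Omega))$ and $\mathcal U(\mathcal F^k_W(\Omega))$.*

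*Proof.* Take $X=\mathcal F^k_H(\Omega)$ and $X=\mathcal F^k_W(\Omega)$. If these are empty there is nothing to prove. $\square$

If $X$ is compact, its continuous functions are uniformly continuous, so Theorem 3.3 gives density in $\mathcal C(X)$. Since closed subsets of $\mathcal K(\Omega)$ and $\mathcal P(\Omega)$ are compact, this also recovers [1, Theorem 3.3]. That compactness is needed only for this remark.

### 3.3 Lipschitz Targets and Latent Dimension

In the proof of Theorem 3.3, the inner network $(g_1,\dots,g_m)$ depends on $F$ only through $r$, and does not depend on the pooling. For $L$-Lipschitz targets with $L>0$, we may take $r=\epsilon/(3L)$. One inner network then serves all these targets, under both poolings and at all cardinalities, with error at most $2\epsilon$.

Its output dimension $m$ is the size of an $r/2$-net of $\Omega$. For $\Omega=[0,1]^N$, the cell centers of a regular grid give $m=\lceil3\sqrt N L/\epsilon\rceil^N$. Covering-number bounds of this kind appear in [2].

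## 4 Comparison with Earlier Proofs

**The Stone–Weierstrass route.** The proof in [1] and the present one both invoke the classical UAT for the inner network and for the outer network. The remaining ingredients compare as follows.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Preparing the domain | Compactness of $\mathcal K(\Omega)$ and $\mathcal P(\Omega)$; density of finite clouds | Not needed |
| Continuity of networks | A thickening argument for $d_H$; the theorem that $d_W$ metrizes the weak-* topology | One pointwise inequality |
| Separating inputs | Distance functions for sets; Riesz–Markov and Hahn–Banach for measures | A partition of unity |
| Building the readout | Stone–Weierstrass | A partition of unity |
| Returning to finite clouds | An extension and restriction lemma | Not needed |

Dropping the first row also avoids a small gap. The proof in [1] uses the density of $\mathcal F_W(\Omega)$ in $\mathcal P(\Omega)$, which can fail when $\Omega$ has isolated points. For example, $\Omega=\{0,1\}$ has only three clouds. That proof can be repaired by passing to the closure of $\mathcal F_W(\Omega)$. In ours the question does not arise.

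**The decoding route.** The arguments in [3, 2] evaluate the target at a reconstructed measure $\sum_i p_i\delta_{x_i}$ with arbitrary weights. This is generally not an element of $\mathcal F_W(\Omega)$, so to obtain Theorem 3.4 that way one must first extend the target.

For max-pooling, the natural decoder returns the occupied cells of a grid. It takes finitely many values and is generally discontinuous, so a further step is required before the classical UAT applies.

Lemma 3.1 removes both difficulties. It evaluates $F$ only on its given domain, and its readout is continuous by construction.

## 5 Conclusion

The characterization of Bueno and Hylton follows from two elementary facts about pooling. Nearby inputs have nearby pooled features (Lemma 2.1), and inputs with nearby pooled partitions of unity are themselves nearby (Lemma 3.2). A second partition of unity and the classical UAT turn these facts into networks.

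# Appendix

## A Continuity Lemma

*Proof of Lemma 2.1.* Let $g$ be continuous on $\Omega$ and let $\epsilon>0$. Choose $s>0$ so that $|g(x)-g(y)|\le\epsilon$ whenever $\|x-y\|\le s$, and put $L=2\|g\|_\Omega/s$. Then

$$g(x)-g(y)\le\epsilon+L\|x-y\|\qquad\text{for all }x,y\in\Omega.$$

For $\operatorname{Max}$, let $x$ maximize $g$ on $A$ and let $y$ be a point of $B$ nearest to $x$. For $\operatorname{Ave}$, integrate against a coupling of the two measures and take the infimum over couplings. In either case,

$$\operatorname{Pool}_g(A)-\operatorname{Pool}_g(B)\le\epsilon+L\,d(A,B).$$

The same holds with $A$ and $B$ exchanged, and $\epsilon$ was arbitrary, so $\operatorname{Pool}_g$ is uniformly continuous.

The map $\Phi$ in (2) is therefore uniformly continuous, and it is bounded by (1). The continuous function $\rho$ is bounded and uniformly continuous on a closed ball containing $\Phi(X)$. Hence $\rho\circ\Phi$ is bounded and uniformly continuous. $\square$

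## B Readout Lemma

*Proof of Lemma 3.1.* Take an $\eta$-partition $w_1,\dots,w_\ell$ of the bounded set $\Phi(X)$, with centers $\Phi(A_1),\dots,\Phi(A_\ell)$. The function $h=\sum_jF(A_j)\,w_j$ is continuous on $\mathbb R^m$.

If $w_j(\Phi(A))>0$, then $\|\Phi(A)-\Phi(A_j)\|<\eta$, so $|F(A)-F(A_j)|\le\epsilon$. Thus, for every $A\in X$,

$$|F(A)-h(\Phi(A))|\le\sum_jw_j(\Phi(A))\,|F(A)-F(A_j)|\le\epsilon.$$

The classical UAT gives $\rho\in\mathcal N^\tau$ with $\|h-\rho\|_{\Phi(X)}\le\epsilon$. Then $\|F-\rho\circ\Phi\|_X\le2\epsilon$. $\square$

## C Quantitative Separation Lemma

*Proof of Lemma 3.2.* Let $x_1,\dots,x_m\in\Omega$ be the centers of the partition, and put $e=\max_i|\operatorname{Pool}_{f_i}(A)-\operatorname{Pool}_{f_i}(B)|$. We show that $d(A,B)\le2r+m\Delta e$.

(Max-pooling): If $e\ge1/m$, then $d_H(A,B)\le\Delta\le m\Delta e$. Otherwise, let $a\in A$. Some $i$ has $f_i(a)\ge1/m>e$, so $f_i(b)>0$ for some $b\in B$. Both $a$ and $b$ lie within $r$ of $x_i$, so $\|a-b\|<2r$. Exchanging $A$ and $B$ gives $d_H(A,B)\le2r$.

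(Average-pooling): Write $\mu,\nu$ for the two measures, and set

$$p_i=\int f_i\,d\mu,\quad q_i=\int f_i\,d\nu,\qquad \mu'=\sum_ip_i\delta_{x_i},\quad\nu'=\sum_iq_i\delta_{x_i}.$$

The measure $\sum_i(f_i\mu)\otimes\delta_{x_i}$ couples $\mu$ with $\mu'$ and moves no mass farther than $r$. So $d_W(\mu,\mu')\le r$, and likewise $d_W(\nu,\nu')\le r$.

To couple $\mu'$ with $\nu'$, leave mass $\min(p_i,q_i)$ at each $x_i$ and couple the remainders arbitrarily. This moves total mass at most $\sum_i|p_i-q_i|\le me$ over distance at most $\Delta$. So $d_W(\mu',\nu')\le m\Delta e$, and the triangle inequality gives $d_W(\mu,\nu)\le2r+m\Delta e$. $\square$
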